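\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\AAA}{\mathcal A}
\newcommand{\BBB}{\mathcal B}
\newcommand{\EEE}{\mathcal E}
\newcommand{\FFF}{\mathcal F}
\newcommand{\hs}{\operatorname{hs}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Peel}{\mathrm{Peel}}
\newcommand{\AlgIP}{\AAA_{\rm IP}}
\newcommand{\AlgRC}{\AAA_{\rm RecConcave}}
\newcommand{\AlgSingle}{\AAA_{\rm Single}}
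\newcommand{\AlgBlocks}{\AAA_{\rm Blocks}}
\newcommand{\AlgLearn}{\AAA_{\rm Learn}}
\newcommand{\algbox}[2]{\begin{center}\fbox{\parbox{.93\columnwidth}{\begin{center}\textbf{#1}\end{center}#2}}\end{center}}

\title{Private Learning of Halfspaces with Subquadratic Dependence\\ on the Dimension and Log-Star Dependence on the Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a differentially private proper learner for halfspaces over any finite domain $X\subset\R^d$ that uses
$\tilde O\bigl(\min\{d^{7/4}\,2^{O(\log^*|X|)},\ d^2\log^*|X|\}\bigr)$ examples. This improves the bound $\tilde O(d^{4.5}2^{O(\log^*|X|)})$ of Beimel, Moran, Nissim and Stemmer, as well as the recent bound $\tilde O(d^{2.5}\log^*|X|)$ of Karni and Tsfadia. The learner does not need realizable data: on every sample, its number of mistakes exceeds that of the best halfspace by at most the same quantity.

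The main tool is a step that makes a sample realizable by deleting the mistakes of a randomly chosen halfspace. We show that this step can be repeated adaptively at a privacy cost that does not depend on the number of repetitions.
\end{abstract}

\section{Introduction}

A classifier can reveal information about the people whose records were used to train it. The model of \emph{private learning} \cite{KLNRS11} rules this out by asking for a PAC learner whose output distribution is insensitive to each individual example, in the following sense.

\begin{definition}[\cite{DMNS06}]\label{def:dp}
Two databases of the same size are \emph{neighboring} if they differ in at most one record. A randomized algorithm $\AAA$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\AAA(S)\in\FFF]\le e^{\eps}\Pr[\AAA(S')\in\FFF]+\delta$ for all neighboring $S,S'$ and all events $\FFF$.
\end{definition}

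Without privacy, $O(d)$ examples suffice for learning halfspaces in $\R^d$ (in this discussion we suppress the accuracy and privacy parameters). With privacy, the examples must come from a finite domain $X$, since $\Omega(\log^*|X|)$ examples are needed already for $d=1$ \cite{BNSV15,ALMM19}. On the grid $[M]^d$, the generic learner of \cite{KLNRS11} uses $O(d^2\log M)$ examples, and this is optimal when $\delta=0$ \cite{FX15}.

For $\delta>0$, Beimel, Moran, Nissim and Stemmer \cite{BMNS19} showed that the domain need only enter through $L=\log^*|X|$. Their learner is based on private center points and uses $\tilde O(d^{4.5}2^{O(L)})$ examples. Kaplan, Mansour, Stemmer and Tsfadia \cite{KMST20} lowered this to $\tilde O(d^{2.5}2^{O(L)})$, and Nissim, Tsfadia and Yan \cite{NTY25} obtained $\tilde O(d^{5.5}L)$. Most recently, Karni and Tsfadia \cite{KT26} proved the bound
\[
\tilde O\bigl(\min\{d^{2.5}L,\ d^{2.5}+d^{1.5}2^{L}\}\bigr).
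\]
(The last three results are stated for grids.) They note that $\Omega(dL)$ examples are necessary for proper learning on a grid, by \cite{BNSV15}, and ask about the polynomial gap in $d$. We narrow this gap.

\subsection{Our Results}

We reduce the exponent of $d$ from $2.5$ to $2$ while keeping the dependence on $L$ nearly linear. With a dependence of the form $2^{O(L)}$, as in \cite{BMNS19}, we reduce it to $7/4$.

\begin{theorem}[Informal]\label{thm:introPAC}
Let $\eps\le1$ and let $X\subset\R^d$ be finite. There is an $(\eps,\delta)$-differentially private proper $(\alpha,\beta)$-PAC learner for halfspaces over $X$ with sample complexity
\[
\tilde O\left(\frac{\min\bigl\{d^{7/4}\,2^{O(\log^*|X|)},\ d^2\log^*|X|\bigr\}}{\eps\alpha}\right).
\]
\end{theorem}

The second term alone improves on \cite{KT26} by a factor of $\sqrt d$, up to logarithms, for all $d$ and $X$. Theorem~\ref{thm:introPAC} follows from a guarantee that holds for every input, realizable or not.

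\begin{theorem}[Informal]\label{thm:introERM}
There is an $(\eps,\delta)$-differentially private algorithm that, given any labeled sample over $X$, returns (w.h.p.) a halfspace whose number of mistakes exceeds the optimum by at most
$\tilde O\bigl(\min\{d^{7/4}2^{O(\log^*|X|)},\,d^2\log^*|X|\}/\eps\bigr)$.
\end{theorem}

Like the works above, we choose the coefficients of the halfspace one after another. As long as the coefficients chosen so far can be completed to a consistent halfspace, the good values for the next one form an interval, and one-dimensional private algorithms apply. But a private choice is only approximately correct, so consistency is lost, and convexity with it. Our proof has three parts.

\paragraph{Restoring consistency without composition.}
Karni and Tsfadia restore consistency after every coordinate with the procedure of \cite{BNS15}, which runs the exponential mechanism over the labelings of the sample. Each repair costs $\tilde O(d)$ examples, there are $d$ repairs, and composition contributes another factor of $\sqrt d$. We draw a labeling in the same way, but we \emph{delete} the examples on which it errs. We call this \emph{peeling}. An example affects a peeling step only to the extent that it risks being deleted by it. Using this, we prove that in any number of adaptive peeling steps, inserting an example increases the probability of an event by at most a factor of $O(\log(1/\delta))$, up to an additive $\delta$ (Lemma~\ref{lem:peel}). This leads to the bound $\tilde O(d^2L)$.

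\paragraph{Fixing several coordinates between repairs.}
Kaplan et al.\ \cite{KMST20} never repair the sample. They convexify the objective instead, and lose a factor of $d$ through Carath\'eodory's theorem. We observe that if only $b$ coordinates are chosen from the convexified objective, then the loss is only $b+1$. So we peel once every $b$ coordinates. The repairs cost $\tilde O(d^2/b)$ examples in total, and the choices cost $\tilde O(b\,d^{1.5}2^{O(L)})$. Taking $b\approx d^{1/4}$ gives the exponent $7/4$.

\paragraph{A reduction from learning to a one-sided guarantee.}
The guarantee of Lemma~\ref{lem:peel} bounds the effect of insertions only, and its multiplicative factor is large. We show that this is enough. Running the algorithm on a random \emph{realizable} subset of the sample gives differential privacy, and it also handles inputs that are not realizable (Theorem~\ref{thm:reduction}).

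\paragraph{What remains open.}
Our bounds do not reach the lower bound $\Omega(dL)$. Our algorithms, like those cited above, are not computationally efficient. They do not pass through center points, and we do not improve the known bounds for that problem.

\subsection{Other Related Work}

The idea of charging a record only until it is removed goes back to the private set cover algorithm of Gupta et al.\ \cite{GLMRT10}, and our bound on the product of normalizing constants follows their analysis. Deleting exposed records to avoid composition was used for rectangles in \cite{SS21} and for thresholds in \cite{CLNSS23}; see also the target-charging technique \cite{CL23}. The additional difficulty here is that the set of candidates depends on the data, so one record can split many candidates in two. Taking a private interior point of non-private solutions, as we do in Section~\ref{sec:single}, is the approach of \cite{NTY25,KT26}. The function in Section~\ref{sec:level} is a variant of the convexified depth of \cite{KMST20}, and the reduction in Section~\ref{sec:learning} is a variant of amplification by subsampling \cite{KLNRS11}. General reductions from agnostic to realizable private learning appear in \cite{BNS15,ABMS20,LWY25}.

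Efficient private learners for halfspaces on $[M]^d$, with sample complexity polynomial in $d$ and $\log M$, are given in \cite{KMMST24}. Moran and Yan \cite{MY26} learn every class with sample complexity nearly linear in its Littlestone dimension, which for halfspaces on a large grid is of order $d^2\log M$. A bound polynomial in the VC dimension and the iterated logarithm of the class size does not hold for general classes \cite{ST26}.

\section{Preliminaries}

\paragraph{Notations.}
Fix a finite set $X\subset\R^d$ with $|X|\ge2$, a bound $n$ on the size of the database, and $\beta,\delta\in(0,1/2]$. An \emph{example} is a pair in $X\times\{0,1\}$, and a \emph{database} is a finite collection of examples. Repeated examples are treated as distinct records, so we use set notation, and we write $T+z$ for $T$ with a new record $z$. Let
\[
D=d+1,\qquad L=\log^*|X|,\qquad N=2^{2^{|X|}},\qquad \kappa=\log\frac{ndL}{\beta\delta}.
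\]
Note that $\log^*N=L+2$. The notation $\tilde O$ hides factors polylogarithmic in $n,d,L,1/\alpha,1/\beta,1/\eps,1/\delta$; bounds on sample complexity hide no factor that depends on $n$.

\subsection{Preliminaries from Differential Privacy}

We use advanced composition in its original form, in which the databases too are chosen adaptively.

\begin{theorem}[\cite{DRV10}]\label{thm:composition}
Let $\eps_0\le1$ and $\delta'>0$. In each of $k$ rounds, a randomized adversary chooses an $(\eps_0,\delta_0)$-differentially private algorithm and two neighboring databases. In experiment $0$ it always receives the output on the first database, and in experiment $1$ the output on the second. Then every event $\FFF$ determined by the adversary's coins and the outputs satisfies
$\Pr_0[\FFF]\le e^{\eps'}\Pr_1[\FFF]+k\delta_0+\delta'$, where $\eps'=\sqrt{2k\ln(1/\delta')}\,\eps_0+2k\eps_0^2$.
\end{theorem}

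Our intermediate algorithms satisfy the following weaker property.

\begin{definition}
An algorithm $\BBB$ is \emph{$(C,\delta)$-insertion private} if for every database $T$ with $|T|<n$, every example $z$, and every event $\FFF$,
\[
\Pr[\BBB(T+z)\in\FFF]\le C\cdot\Pr[\BBB(T)\in\FFF]+\delta .
\]
\end{definition}

\subsection{Preliminaries from Learning Theory}

An \emph{$(\alpha,\beta)$-PAC learner} for halfspaces over $X$ receives i.i.d.\ examples from a distribution on $X\times\{0,1\}$ on which some halfspace has error zero. With probability at least $1-\beta$ it must return a hypothesis whose error on the distribution is at most $\alpha$. An \emph{agnostic} learner must, for every distribution, come within $\alpha$ of the error of the best halfspace with the same probability. A learner is \emph{proper} if it returns a halfspace. Halfspaces have VC dimension at most $D$, which gives the following.

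\begin{theorem}[\cite{BEHW89,SB14}]\label{thm:VC}
There is an absolute constant $c$ such that each of the following holds with probability at least $1-\beta$ over $n$ i.i.d.\ examples.
\begin{enumerate}
\item If the distribution is labeled by a halfspace and $n\ge c\,(D\log(2/\alpha)+\log(1/\beta))/\alpha$, then every halfspace with at most $\alpha n/10$ mistakes on the sample has error at most $\alpha$.
\item If $n\ge c\,(D+\log(1/\beta))/\alpha^2$, then the empirical error of every halfspace is within $\alpha/3$ of its error.
\end{enumerate}
\end{theorem}

\subsection{Two Private Algorithms in One Dimension}

Let $Y\subset\R$ be a set of size $N$ and let $\eps_0,\delta_0,\beta_0\in(0,1)$.

\begin{proposition}[\cite{CLNSS23}; see {\cite[Theorem 8]{NTY25}}]\label{prop:IP}
There is an $(\eps_0,\delta_0)$-differentially private algorithm $\AlgIP:Y^m\to Y$, where
\[
m=O\Bigl(\frac{\log^*N}{\eps_0}\log^2\frac{\log^*N}{\beta_0\delta_0}\Bigr),
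\]
whose output $y$ on input $(y_1,\dots,y_m)$ satisfies $\min_i y_i\le y\le\max_i y_i$ with probability at least $1-\beta_0$.
\end{proposition}

A function $Q:Y\to\R$ is \emph{quasi-concave} if $Q(y')\ge\min\{Q(y),Q(y'')\}$ whenever $y<y'<y''$. A function $Q(T,y)$ has \emph{sensitivity $1$} if $|Q(T,y)-Q(T',y)|\le1$ for all $y$ and all neighboring $T,T'$.

\begin{proposition}[\cite{BNS16}, as stated in \cite{BMNS19}]\label{prop:RC}
Let $Q$ have sensitivity $1$ and let
\[
k\ \ge\ 8^{\log^*N}\cdot\frac{12\log^*N}{\eps_0}\log\frac{192(\log^*N)^2}{\beta_0\delta_0}.
\]
There is an $(\eps_0,\delta_0)$-differentially private algorithm $\AlgRC$, with outputs in $Y$, that has the following property. If $Q(T,\cdot)$ is quasi-concave and $\max_{y\in Y}Q(T,y)\ge2k$, then with probability at least $1-\beta_0$ its output $y$ on $T$ satisfies $Q(T,y)\ge k$.
\end{proposition}

\subsection{Halfspaces, Prefixes, and Error Sets}

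For $w\in\R^D$, let $\hs_w(x)=1$ if $\sum_{i\le d}w_ix_i\ge w_D$, and $\hs_w(x)=0$ otherwise. The \emph{error set} of $w$ on a database $T$ is $E_T(w)=\{(x,\sigma)\in T:\hs_w(x)\ne\sigma\}$. We call $T$ \emph{realizable} if $E_T(w)=\emptyset$ for some $w$. The vectors that are correct on a given example form an open or closed halfspace of $\R^D$, so we have the following.

\begin{fact}\label{fact:convex}
If $w\in\conv\{w^1,\dots,w^s\}$, then $E_T(w)\subseteq E_T(w^1)\cup\dots\cup E_T(w^s)$.
\end{fact}

A \emph{prefix} is a vector $v\in\R^j$, where $0\le j\le D$, and we write $|v|=j$. Let $F_v$ be the set of vectors in $\R^D$ whose first $j$ coordinates are $v$, and let
\[
\EEE_v(T)=\{E_T(w):w\in F_v\},\qquad \opt_v(T)=\min_{E\in\EEE_v(T)}|E| .
\]
We omit the subscript for the empty prefix. Sauer's lemma \cite{SB14} bounds the number of error sets.

\begin{fact}\label{fact:sauer}
If $|T|\le n$, then $|\EEE_v(T)|\le(n+1)^D$.
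\end{fact}

For every prefix $v$, fix an ordered set $H_v\subseteq F_v$ that contains one vector for each labeling of $X$ induced by $F_v$. This set does not depend on the data. It satisfies $|H_v|\le2^{|X|}$ and $\EEE_v(T)=\{E_T(w):w\in H_v\}$.

\section{Peeling a Database}\label{sec:peel}

In this section we define the step that restores consistency, and bound the privacy cost of repeating it. For the rest of the paper, let
\[
t=\lceil3\ln(20/\delta)\rceil,\qquad \lambda=\frac1{2t},\qquad \eta=(2/3)^t\le\frac{\delta}{20}.
\]

\subsection{The Peeling Step}

\algbox{Procedure $\Peel(T,v)$}{
\begin{enumerate}
\item Draw $E\in\EEE_v(T)$ with probability proportional to $e^{-\lambda|E|}$.
\item Let the \emph{witness} be the first $w\in H_v$ with $E_T(w)=E$.
\item Replace $T$ by $T\setminus E$.
\end{enumerate}}

Neither $E$ nor the witness is ever released. The utility analysis is that of the exponential mechanism \cite{MT07}.

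\begin{claim}\label{cl:peel}
After $\Peel(T,v)$, the witness lies in $F_v$ and makes no mistakes on the remaining database. If $|T|\le n$, then with probability at least $1-\gamma$ the step deletes at most $\opt_v(T)+\rho(\gamma)$ records, where
$\rho(\gamma)=2t\bigl(D\ln(n+1)+\ln(1/\gamma)\bigr)$.
\end{claim}

\begin{proof}
The first statement is immediate. By Fact~\ref{fact:sauer}, the sets larger than $\opt_v(T)+\rho(\gamma)$ have total weight at most $(n+1)^De^{-\lambda\rho(\gamma)}e^{-\lambda\opt_v(T)}=\gamma e^{-\lambda\opt_v(T)}$. A smallest set has weight $e^{-\lambda\opt_v(T)}$.
\end{proof}

\subsection{The Cost of Repeated Peeling}

A \emph{peeling algorithm} maintains a current database, initially its input, and a current prefix, initially empty. It performs a fixed finite sequence of steps of two kinds and then outputs the prefix.
\begin{itemize}
\item A \emph{peeling step} applies $\Peel$ to the current database and prefix.
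\item A \emph{choice step} appends a coordinate to the prefix. The coordinate is drawn from a finitely supported distribution, which may depend on the input and on everything that has happened so far.
\end{itemize}
The \emph{view} of an execution is the sequence of deleted sets and chosen coordinates. The input and the view determine all the intermediate databases and all the witnesses.

Fix a database $T$ and a further record $z$. To separate the effect of $z$ on peeling steps from its effect on choice steps, we introduce an experiment that is used only in the analysis.

\begin{definition}\label{def:blind}
The \emph{blind execution} starts from $T+z$ and performs its peeling steps as usual. When a set $E$ is deleted, it records $E\setminus\{z\}$ in its view. In a choice step, it uses the distribution that the execution on $T$ would use after the same view.
\end{definition}

This is well defined, because $E\in\EEE_v(T'+z)$ implies $E\setminus\{z\}\in\EEE_v(T')$. So every view of the blind execution is a possible view of the execution on $T$.

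\begin{definition}\label{def:touch}
Consider a peeling step with prefix $v$ that deletes the set $E$. The step \emph{touches} $z$ if the current database before it has the form $T'+z$, and $E\cup\{z\}\in\EEE_v(T'+z)$.
\end{definition}

In other words, some vector in $F_v$ errs on $z$ and has the sampled mistakes on the other records. In particular, a step that deletes $z$ touches it.

\begin{lemma}\label{lem:peel}
For every peeling algorithm, regardless of its number of steps, the following hold.
\begin{enumerate}
\item[(a)] In the blind execution, more than $t$ steps touch $z$ with probability at most $\eta$.
\item[(b)] Let $P$ and $P'$ be the distributions of the view in the execution on $T$ and in the blind execution, respectively. Then $P'(\FFF)\le et\cdot P(\FFF)+2\eta$ for every set $\FFF$ of views.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the peeling steps $1,\dots,J$. Given the view before step $j$, let $v_j$ be the current prefix and let $T_j$ be the current database of the execution on $T$. Let $\mu_j$ be the distribution on $\EEE_{v_j}(T_j)$ used by $\Peel(T_j,v_j)$. For $A\in\EEE_{v_j}(T_j)$, let
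\[
c_j(A)=\mathbf 1\bigl[A\in\EEE_{v_j}(T_j+z)\bigr],\qquad
h_j(A)=\mathbf 1\bigl[A\cup\{z\}\in\EEE_{v_j}(T_j+z)\bigr].
\]
A vector whose error set on $T_j$ is $A$ is either right or wrong on $z$, so $c_j(A)+h_j(A)\ge1$. Define
\[
Z_j=\mathbb E_{\mu_j}\bigl[c_j+e^{-\lambda}h_j\bigr],\qquad q_j=\frac{e^{-\lambda}\,\mathbb E_{\mu_j}[h_j]}{Z_j}.
\]
All of these are functions of the view before step $j$, whether or not $z$ is still present.

Suppose that $z$ is present before step $j$ of the blind execution. Conditioned on the past, the step records $A$ and keeps $z$, or records $A$ and deletes $z$, with respective probabilities
\begin{equation}\label{eq:step}
\frac{\mu_j(A)\,c_j(A)}{Z_j}\qquad\text{and}\qquad\frac{\mu_j(A)\,e^{-\lambda}h_j(A)}{Z_j}.
\end{equation}
Thus it deletes $z$ with probability $q_j$, and it touches $z$ exactly when $h_j(A)=1$. If $z$ has already been deleted, the step records $A$ with probability $\mu_j(A)$. Let $\tau$ be the index of the step that deletes $z$, with $\tau=\infty$ if there is none.

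\paragraph{Two unlikely events.}
Condition on the past and on the recorded set of a step that touches $z$. By \eqref{eq:step}, $z$ survives this step with probability at most $1/(1+e^{-\lambda})\le2/3$. Hence $z$ survives $t$ touches with probability at most $\eta$. This proves (a).

Next let $M_j=\mathbf 1[\tau>j]\exp(\sum_{i\le j}q_i)$. Since $(1-q)e^q\le1$, this is a nonnegative supermartingale with $M_0=1$. If $\sum_{j\le\min\{\tau,J\}}q_j>t$, then $M_{\min\{\tau,J\}-1}>e^{t-1}$, because each $q_j$ is at most $1$. By the maximal inequality, this has probability at most $e^{1-t}\le\eta$.

Call a pair $(\omega,\tau)$, consisting of a view and a deletion time, \emph{good} if it has positive probability in the blind execution, $z$ survives fewer than $t$ touches, and $\sum_{j\le\min\{\tau,J\}}q_j\le t$. We have shown that the pair is good with probability at least $1-2\eta$.

\paragraph{The probability of a good pair.}
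From $c_j\ge1-h_j$ we get $Z_j\ge1-(1-e^{-\lambda})\,\mathbb E_{\mu_j}[h_j]=1-(e^{\lambda}-1)q_jZ_j$. Therefore
\[
\frac1{Z_j}\le1+(e^\lambda-1)q_j\le e^{2\lambda q_j}.
\]
Both probabilities in \eqref{eq:step} are at most $\mu_j(A)/Z_j$. The choice steps, and the peeling steps after $\tau$, contribute the same factors in the two executions. So every good pair satisfies
\[
\Pr[(\omega,\tau)]\le P(\omega)\prod_{j\le\min\{\tau,J\}}\frac1{Z_j}\le e^{2\lambda t}P(\omega)=e\cdot P(\omega).
\]

\paragraph{The number of good pairs with a given view.}
Fix $\omega$, with recorded sets $A_1,\dots,A_J$. The set $I=\{j:h_j(A_j)=1\}$ is determined by $\omega$. Suppose that $(\omega,\tau)$ is good. Then $z$ survives a touch at every index of $I$ smaller than $\tau$, and $\tau\in I\cup\{\infty\}$. So $\tau$ is one of the $t$ smallest elements of $I\cup\{\infty\}$. Hence each view belongs to at most $t$ good pairs, and summing over $\omega\in\FFF$ proves (b).
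\end{proof}

\section{Finding an Almost Consistent Halfspace}\label{sec:find}

We give two insertion private algorithms that make few mistakes on realizable databases. In both, the output is correct on every record that was not deleted, so it suffices to count deletions.

\subsection{Fixing One Coordinate at a Time}\label{sec:single}

The first algorithm peels $m$ times for each coordinate. All $m$ witnesses are consistent with what remains of the database, so any value between their next coordinates preserves consistency.

\algbox{Algorithm $\AlgSingle$}{
\textbf{Parameters:} $\eps_0=1/t$, $\delta_0=\delta/(6t)$, $\beta_0=\beta/(4D)$, and $m$ as in Proposition~\ref{prop:IP}.

\smallskip
\textbf{Algorithm:} Let $T$ be the input and let $v$ be the empty prefix. For $j=1,\dots,D$:
\begin{enumerate}
\item Run $\Peel(T,v)$ $m$ times in succession, obtaining witnesses $w^1,\dots,w^m$.
\item Let $Y$ be a fixed set of $N$ reals, depending only on $v$, that contains $\{w_j:w\in H_v\}$. Run $\AlgIP$ over $Y$ on $(w^1_j,\dots,w^m_j)$ and append its output to $v$.
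\end{enumerate}
Return $v$.}

\begin{theorem}\label{thm:single}
Algorithm $\AlgSingle$ is $(8t,\delta)$-insertion private. On a realizable database of size at most $n$, with probability at least $1-\beta/2$ its output makes $O(d^2L\kappa^5)$ mistakes.
\end{theorem}

\begin{proof}
We prove the two statements separately.

\paragraph{Utility.}
Let $\gamma=\beta/(4Dm)$. With probability at least $1-\beta/2$, all $D$ calls to $\AlgIP$ succeed and all $Dm$ peeling steps obey the bound of Claim~\ref{cl:peel}. Assume that this happens.

We claim that $\opt_v(T)=0$ at all times. This holds initially, and deletions preserve it. Consider the moment when $y$ is appended to $v$ as coordinate $j$. The database only shrinks, so none of $w^1,\dots,w^m$ errs on the current $T$. These vectors lie in $F_v$, and $y$ lies between the $j$th coordinates of two of them. So some convex combination of these two lies in $F_{(v,y)}$, and by Fact~\ref{fact:convex} it makes no mistakes on $T$. This proves the claim.

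Consequently each peeling step deletes at most $\rho(\gamma)$ records. At the end $F_v=\{v\}$, so the output errs only on deleted records. We have $m=O(L\kappa^3)$ and $\rho(\gamma)=O(d\kappa^2)$, so their number is at most $Dm\rho(\gamma)=O(d^2L\kappa^5)$.

\paragraph{Privacy.}
Fix $T$, $z$, and a set $\FFF$ of outputs. Consider a peeling step in an execution that started from $T+z$. Let $T'$ be the current database without $z$, and let $E$ be the deleted set. The \emph{blind witness} of the step is the first $w\in H_v$ with $E_{T'}(w)=E\setminus\{z\}$. The blind execution is exactly the execution in which $\AlgIP$ always receives the blind witnesses.

If the step does not touch $z$, then its witness equals its blind witness. This is clear when $z$ is already gone. Otherwise $z\notin E$ and $E\cup\{z\}\notin\EEE_v(T'+z)$. So every $w\in H_v$ with $E_{T'}(w)=E$ is correct on $z$, and the two definitions select the first element of the same set.

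For $s=0,\dots,t$, let hybrid $s$ be the execution on $T+z$ that uses the blind witness in the first $s$ steps that touch $z$, and the true witness in all other steps. Let $p_s$ be the probability that its output is in $\FFF$. Hybrid $0$ is $\AlgSingle(T+z)$. Hybrids $s-1$ and $s$ are identical until the call to $\AlgIP$ that receives the witness of the $s$th touch, if there is one. The inputs to this call differ in at most one entry, and given its output the two hybrids continue by the same rules. Hence $p_{s-1}\le e^{\eps_0}p_s+\delta_0$, and so $p_0\le e\,p_t+et\delta_0$.

Hybrid $t$ and the blind execution can be coupled so that they agree unless there are more than $t$ touches. The two parts of Lemma~\ref{lem:peel} therefore give $p_t\le et\Pr[\AlgSingle(T)\in\FFF]+3\eta$. Altogether,
\[
p_0\le e^2t\Pr[\AlgSingle(T)\in\FFF]+3e\eta+et\delta_0\le8t\Pr[\AlgSingle(T)\in\FFF]+\delta.\qedhere
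\]
\end{proof}

\subsection{A Quasi-Concave Function for a Block of Coordinates}\label{sec:level}

A peeling step may delete about $d$ records, so to get below $d^2$ we must choose many coordinates between consecutive peeling steps. In what follows, $u$ is the prefix at the start of such a block.

\begin{definition}
For a prefix $u$ and a prefix $v$ that extends it, the \emph{level} of $v$ is
\[
\lev_u(T,v)=\min\Bigl\{\ell\ge0:\ F_v\cap\conv\{w\in H_u:|E_T(w)|\le\ell\}\ne\emptyset\Bigr\},
\]
where $\min\emptyset=\infty$.
\end{definition}

Suppose that $|v|<D$. For each $G\subseteq H_u$ such that the polytope $F_v\cap\conv G$ is nonempty, let $y_G$ be the minimum of coordinate $|v|+1$ over this polytope. There are at most $2^{|H_u|}\le N$ such numbers. Fix a set $Y_{u,v}$ of exactly $N$ reals that contains all of them. It does not depend on the data.

\begin{lemma}\label{lem:level}
The level has the following properties, where in (c) and (d) we assume $|v|<D$.
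\begin{enumerate}
\item[(a)] $\lev_u(T,u)=\opt_u(T)$.
\item[(b)] Whether $\lev_u(T,v)$ is finite does not depend on $T$. When it is finite, inserting, deleting or replacing one record changes it by at most $1$.
\item[(c)] For every $\ell$, the set $\{y\in\R:\lev_u(T,(v,y))\le\ell\}$ is an interval, possibly empty.
\item[(d)] There is $y\in Y_{u,v}$ with $\lev_u(T,(v,y))\le\lev_u(T,v)$.
\item[(e)] $\opt_v(T)\le(|v|-|u|+1)\cdot\lev_u(T,v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $G_\ell(T)=\{w\in H_u:|E_T(w)|\le\ell\}$.

(a) Since $\conv G_\ell(T)\subseteq F_u$, the level of $u$ is the least $\ell$ for which $G_\ell(T)$ is nonempty.

(b) The level is finite exactly when $F_v$ meets $\conv H_u$. If $T'$ is obtained from $T$ by one such change, then $G_\ell(T)\subseteq G_{\ell+1}(T')$ and $G_\ell(T')\subseteq G_{\ell+1}(T)$.

(c) The set is the projection of the convex set $F_v\cap\conv G_\ell(T)$ to coordinate $|v|+1$.

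Parts (d) and (e) are trivial when the level is infinite, so let $\ell=\lev_u(T,v)<\infty$ and $G=G_\ell(T)$. For (d), take $y=y_G$. For (e), let $s=|v|-|u|$ and let $\pi$ be the projection to coordinates $|u|+1,\dots,|v|$. Then $\pi(v)\in\conv\pi(G)\subseteq\R^s$. By Carath\'eodory's theorem, there is a convex combination $w$ of at most $s+1$ elements of $G$ with $\pi(w)=\pi(v)$. All elements of $G$ begin with $u$, so $w\in F_v$. By Fact~\ref{fact:convex}, $|E_T(w)|\le(s+1)\ell$.
\end{proof}

The factor in (e) depends on the length of the block and not on $d$.

\subsection{The Block Algorithm}

When we pass a database to $\AlgRC$, we pad it to size $n$ with dummy records on which no vector errs. Padding does not change levels, and it makes $T$ and $T+z$ neighboring.

\algbox{Algorithm $\AlgBlocks$}{
\textbf{Parameters:} $b=\lceil D^{1/4}\rceil$, $\eps_0=1/\sqrt{8D\ln(3/\delta)}$, $\delta_0=\delta/(3D)$, $\beta_0=\beta/(4D)$, and the least integer $k$ allowed by Proposition~\ref{prop:RC}.

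\smallskip
\textbf{Algorithm:} Let $T$ be the input and let $v$ be the empty prefix. While $|v|<D$:
\begin{enumerate}
\item Set $u=v$.
\item For $i=1,\dots,\min\{b,D-|u|\}$, run $\AlgRC$ on $T$ over $Y_{u,v}$ with the function
\[
Q(T,y)=\max\bigl\{0,\ (i+1)k-\lev_u(T,(v,y))\bigr\},
\]
and append its output to $v$.
\item Run $\Peel(T,v)$.
\end{enumerate}
Return $v$.}

\begin{theorem}\label{thm:blocks}
Algorithm $\AlgBlocks$ is $(8t,\delta)$-insertion private. On a realizable database of size at most $n$, with probability at least $1-\beta/2$ its output makes $O(d^{7/4}\,8^LL\,\kappa^2)$ mistakes.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:level}(b) and (c), every function $Q$ used by the algorithm has sensitivity $1$ and is quasi-concave.

\paragraph{Utility.}
Let $\gamma=\beta/(4D)$. With probability at least $1-\beta/2$, every call to $\AlgRC$ with $\max_yQ(T,y)\ge2k$ succeeds, and every peeling step obeys the bound of Claim~\ref{cl:peel}. Assume that this happens.

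At the start of each block $\opt_u(T)=0$. For the first block this is realizability, and for later blocks it is Claim~\ref{cl:peel}. We show by induction that $\lev_u(T,v)\le ik$ after $i$ coordinates of the block. The case $i=0$ is Lemma~\ref{lem:level}(a). If the level is at most $(i-1)k$ before the $i$th call, then Lemma~\ref{lem:level}(d) gives $y\in Y_{u,v}$ with $Q(T,y)\ge2k$. So the call returns $y$ with $Q(T,y)\ge k$, which means that the new level is at most $ik$.

By Lemma~\ref{lem:level}(e), we have $\opt_v(T)\le(b+1)bk$ just before the peeling step. So this step deletes at most $(b+1)bk+\rho(\gamma)$ records. In the last peeling step $F_v=\{v\}$, and hence the output is correct on all the records that remain. We have $k=O(\sqrt d\,8^LL\,\kappa^{3/2})$ and $\rho(\gamma)=O(d\kappa^2)$. The number of mistakes is therefore at most
\[
\Bigl\lceil\frac Db\Bigr\rceil\bigl((b+1)bk+\rho(\gamma)\bigr)
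=O\Bigl(dbk+\frac{d^2\kappa^2}{b}\Bigr)=O\bigl(d^{7/4}\,8^LL\,\kappa^2\bigr).
\]

\paragraph{Privacy.}
Fix $T$, $z$, and a set $\FFF$ of outputs. Consider an adversary in Theorem~\ref{thm:composition} that simulates the algorithm on $T+z$ and performs the peeling steps with its own coins. At each of the $D$ choice steps it submits $\AlgRC$ with the current function $Q$, together with two databases: the current one, and the current one without $z$. Experiment $0$ is $\AlgBlocks(T+z)$, and experiment $1$ is the blind execution. With $\delta'=\delta/3$ we get $\eps'=\frac12+\frac1{4\ln(3/\delta)}\le1$ and $D\delta_0+\delta'=2\delta/3$. Together with Lemma~\ref{lem:peel}(b), this gives
\[
\Pr[\AlgBlocks(T+z)\in\FFF]\le e\bigl(et\Pr[\AlgBlocks(T)\in\FFF]+2\eta\bigr)+\frac{2\delta}3\le8t\Pr[\AlgBlocks(T)\in\FFF]+\delta.\qedhere
\]
\end{proof}

\section{Learning Halfspaces Using Insertion Privacy}\label{sec:learning}

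We now turn an insertion private algorithm for realizable databases into a differentially private algorithm for all databases.

\algbox{Algorithm $\AlgLearn$}{
\textbf{Parameters:} A $(C,\delta)$-insertion private algorithm $\BBB$, and $p=\eps/(2C)$.

\smallskip
\textbf{Algorithm:} Let $S$ be an input database of size $n$.
\begin{enumerate}
\item Among the realizable subsets $U\subseteq S$, draw one with probability proportional to $p^{|U|}$.
\item Compute $w=\BBB(U)$ and return $\hs_w$.
\end{enumerate}}

\begin{theorem}\label{thm:reduction}
Let $\eps\le1\le C$. Suppose that $\BBB$ is $(C,\delta)$-insertion private, and that on every realizable database of size at most $n$ it makes at most $\Lambda$ mistakes with probability at least $1-\beta/2$. Then $\AlgLearn$ is $(\eps,\delta)$-differentially private. Moreover, on every database $S$ of size $n$, with probability at least $1-\beta$,
\[
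|E_S(w)|\le\opt(S)+g,\qquad\text{where}\quad g=\frac{4C}{\eps}\Bigl((\Lambda+D)\ln(n+1)+\ln\frac2\beta\Bigr).
\]
\end{theorem}

\begin{proof}
For a database $S$, let $Z(S)=\sum_Up^{|U|}$, where $U$ ranges over the realizable subsets of $S$. The empty set is realizable, so $Z(S)\ge1$.

\paragraph{Privacy.}
Fix an event $\FFF$ and let $W(S)=\sum_Up^{|U|}\Pr[\BBB(U)\in\FFF]$, summed over the same sets. The probability of $\FFF$ on input $S$ is $W(S)/Z(S)$. Let $|S_0|=n-1$ and let $z$ be any example. A realizable subset of $S_0+z$ has the form $U$ or $U+z$, where $U$ is a realizable subset of $S_0$. Together with insertion privacy, this gives
\begin{align*}
Z(S_0)&\le Z(S_0+z)\le(1+p)Z(S_0),\\
W(S_0)&\le W(S_0+z)\le(1+pC)W(S_0)+p\delta Z(S_0).
\end{align*}
Hence, for neighboring databases $S_0+z$ and $S_0+z'$,
\[
\frac{W(S_0+z)}{Z(S_0+z)}\le(1+pC)\frac{W(S_0)}{Z(S_0)}+p\delta\le(1+pC)(1+p)\frac{W(S_0+z')}{Z(S_0+z')}+\delta .
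\]
Finally, $(1+pC)(1+p)\le e^{2pC}=e^\eps$.

\paragraph{Utility.}
An optimal halfspace is correct on $n-\opt(S)$ records, and every subset of these is realizable. So $Z(S)\ge(1+p)^{n-\opt(S)}$. Fix $E\in\EEE(S)$ with $|E|>\opt(S)+g$. The subsets $U\subseteq S$ with $|U\cap E|\le\Lambda$ have total weight
\[
(1+p)^{n-|E|}\sum_{j\le\Lambda}\binom{|E|}{j}p^j\le(1+p)^{n-\opt(S)-g}(n+1)^{\Lambda}.
\]
By Fact~\ref{fact:sauer} and the inequality $\ln(1+p)\ge p/2$, the probability that $|U\cap E|\le\Lambda$ for some such $E$ is at most $(n+1)^{\Lambda+D}e^{-pg/2}=\beta/2$. On the other hand, with probability at least $1-\beta/2$ the output satisfies $|U\cap E_S(w)|=|E_U(w)|\le\Lambda$. If the second event occurs and the first does not, then $|E_S(w)|\le\opt(S)+g$.
\end{proof}

Apply Theorem~\ref{thm:reduction} with $C=8t=O(\kappa)$ to whichever of $\AlgSingle$ and $\AlgBlocks$ has the smaller bound. This choice does not depend on the data. Theorems~\ref{thm:single} and~\ref{thm:blocks} then yield the formal version of Theorem~\ref{thm:introERM}.

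\begin{theorem}\label{thm:main}
Let $X\subset\R^d$ be finite, let $\eps\le1$, and let $\beta,\delta\le1/2$. There is an $(\eps,\delta)$-differentially private algorithm that, on every $S\in(X\times\{0,1\})^n$, returns with probability at least $1-\beta$ a halfspace with at most $\opt(S)+\Delta$ mistakes on $S$, where
\[
\Delta=O\Bigl(\frac1\eps\min\bigl\{d^{7/4}\,8^LL\,\kappa^4,\ d^2L\,\kappa^7\bigr\}\Bigr),\qquad L=\log^*|X|,\quad\kappa=\log\frac{ndL}{\beta\delta}.
\]
\end{theorem}

\begin{corollary}\label{cor:PAC}
Let $K=\min\{d^{7/4}8^L,\,d^2L\}$. Halfspaces over $X$ have an $(\eps,\delta)$-differentially private proper $(\alpha,\beta)$-PAC learner with sample complexity $\tilde O(K/(\eps\alpha))$. They also have an $(\eps,\delta)$-differentially private proper agnostic learner with sample complexity
\[
\tilde O\Bigl(\frac{K}{\eps\alpha}\Bigr)+O\Bigl(\frac{d+\log(1/\beta)}{\alpha^2}\Bigr).
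\]
\end{corollary}

\begin{proof}
Use Theorems~\ref{thm:main} and~\ref{thm:VC}, each with failure probability $\beta/2$. Since $\Delta$ grows only polylogarithmically with $n$, there is $n_0=\tilde O(K/(\eps\alpha))$ such that $\Delta\le\alpha n/10$ for all $n\ge n_0$. In the realizable case $\opt(S)=0$, and the first part of Theorem~\ref{thm:VC} applies. In the agnostic case, the second part bounds the excess error by $2\alpha/3+\alpha/10\le\alpha$.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses only Facts~\ref{fact:convex} and~\ref{fact:sauer} and the finiteness of the set of possible records. So it applies whenever the records are convex constraints on a point of $\R^D$, taken from a finite family $\mathcal K$, and any $n$ of them produce at most $(n+1)^{O(D)}$ membership patterns. In that case $L=\log^*|\mathcal K|$. In particular, the same bound holds for the linear feasibility problem of \cite{KMST20}, including infeasible systems.
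\end{remark}

\begin{thebibliography}{99}

\bibitem{ABMS20}
N.~Alon, A.~Beimel, S.~Moran, and U.~Stemmer.
Closure properties for private classification and online prediction. In \emph{COLT}, 2020.

\bibitem{ALMM19}
N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran.
Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

\bibitem{BMNS19}
A.~Beimel, S.~Moran, K.~Nissim, and U.~Stemmer.
Private center points and learning of halfspaces. In \emph{COLT}, 2019. arXiv:1902.10731.

\bibitem{BNS15}
A.~Beimel, K.~Nissim, and U.~Stemmer.
Learning privately with labeled and unlabeled examples. In \emph{SODA}, 2015.

\bibitem{BNS16}
A.~Beimel, K.~Nissim, and U.~Stemmer.
Private learning and sanitization: Pure vs.\ approximate differential privacy. \emph{Theory of Computing}, 12(1):1--61, 2016.

\bibitem{BEHW89}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36(4):929--965, 1989.

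\bibitem{BNSV15}
M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan.
Differentially private release and learning of threshold functions. In \emph{FOCS}, 2015.

\bibitem{CL23}
E.~Cohen and X.~Lyu.
The target-charging technique for privacy accounting across interactive computations. arXiv:2302.11044, 2023.

\bibitem{CLNSS23}
E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os, and U.~Stemmer.
\~Optimal differentially private learning of thresholds and quasi-concave optimization. In \emph{STOC}, 2023. arXiv:2211.06387.

\bibitem{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{DRV10}
C.~Dwork, G.~N. Rothblum, and S.~Vadhan.
Boosting and differential privacy. In \emph{FOCS}, 2010.

\bibitem{FX15}
V.~Feldman and D.~Xiao.
Sample complexity bounds on differentially private learning via communication complexity. \emph{SIAM J. Comput.}, 44(6):1740--1764, 2015.

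\bibitem{GLMRT10}
A.~Gupta, K.~Ligett, F.~McSherry, A.~Roth, and K.~Talwar.
Differentially private combinatorial optimization. In \emph{SODA}, 2010. arXiv:0903.4510.

\bibitem{KMMST24}
H.~Kaplan, Y.~Mansour, S.~Moran, U.~Stemmer, and N.~Tur.
On differentially private linear algebra. arXiv:2411.03087, 2024.

\bibitem{KMST20}
H.~Kaplan, Y.~Mansour, U.~Stemmer, and E.~Tsfadia.
Private learning of halfspaces: Simplifying the construction and reducing the sample complexity. In \emph{NeurIPS}, 2020. arXiv:2004.07839.

\bibitem{KT26}
D.~Karni and E.~Tsfadia.
Private component-by-component learning. arXiv:2610.05102, 2026.

\bibitem{KLNRS11}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith.
What can we learn privately? \emph{SIAM J. Comput.}, 40(3):793--826, 2011.

\bibitem{LWY25}
B.~Li, W.~Wang, and P.~Ye.
Private realizable-to-agnostic transformation with near-optimal sample complexity. arXiv:2510.01291, 2025.

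\bibitem{MT07}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem{MY26}
S.~Moran and C.~Yan.
Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.

\bibitem{NTY25}
K.~Nissim, E.~Tsfadia, and C.~Yan.
Differentially private quasi-concave optimization: Bypassing the lower bound and application to geometric problems. arXiv:2504.19001, 2025.

\bibitem{SS21}
M.~Sadigurschi and U.~Stemmer.
On the sample complexity of privately learning axis-aligned rectangles. In \emph{NeurIPS}, 2021.

\bibitem{SB14}
S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.

\bibitem{ST26}
U.~Stemmer and E.~Tsfadia.
Refuting the log-star conjecture for private learning. arXiv:2611.39890, 2026.

\end{thebibliography}

\end{document}
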